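# A Short Proof of Incentive Compatibility for Online Allocation with Strategic Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the mechanism of Yin, Agrawal and Zeevi, which divides $T$ arriving items among $n$ strategic agents in prescribed shares, without payments and without knowing the value distribution. We give a short proof of its incentive and individual regret guarantees. Its main step applies a rearrangement inequality to the realized reports, so no martingale DKW inequality and no best-response analysis is needed. The original statements also need a correction: we show that, for the algorithm as printed, neither holds with constants independent of the shares. We prove both for that algorithm with constants that depend only on the ratio of the largest share to the smallest. After a one-line change to the algorithm, the same proof gives the original bounds for all shares.

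## 1 Introduction

A planner receives $T$ items, one per round, and must hand each to one of $n$ agents at once. Every agent is owed a fixed share of the items. Values are drawn independently from an unknown distribution, and the planner sees only what the agents report. Yin, Agrawal and Zeevi [1] let the planner learn an allocation policy from the reports, and stop if one agent's reports look statistically different from the rest. They state that the gain from lying and the regret of a truthful agent are both $O(\sqrt{nT\log(nT/\delta)})$.

Their proof follows the conditional law of each report given the past. Since a liar can adapt, it needs a martingale version of the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, taken from the theory of sequential complexities [2]. It then constructs monotone couplings, proves them unique and optimal for the liar, and solves several extremal problems over distributions.

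These steps can be avoided. For example, take two agents with equal shares and uniform values on $[0,1]$. Against a truthful opponent, a report $y$ wins with probability $y$. An agent with values $x_t$ and reports $y_t$ therefore earns about $\sum_t x_ty_t$. If she passes the planner's test, both lists are nearly uniform. The sum is largest when they are in the same order, and it is then about $T/3$, her truthful payoff. How she chose the reports plays no role.

Our main contribution is a complete proof along these lines. It uses the ordinary DKW and Azuma–Hoeffding inequalities and three short lemmas. One of the lemmas handles agents who reach capacity, which is where the statements in [1] must be corrected.

**Organization.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 gives the algorithm and the results. Section 5 outlines the argument, Section 6 proves the theorems, and Section 7 lists limitations. The concentration bounds, the lemmas and the counterexample are proved in the appendix.

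## 2 Literature review

The closest work is [1], and we know of no other proof of its theorems. We keep its mechanism and its division of incentives into short and long term. Our Lemma 2 is essentially its Lemma 2, and reuses two of its devices: changing one marginal at a time, and sorting agents by the change in their dual variables. Related stability estimates in semi-discrete optimal transport are due to Bansil and Kitagawa [3].

The idea of replacing payments by a constraint on the frequencies of reports comes from Jackson and Sonnenschein [4]. It was developed by Matsushima, Miyazaki and Yagi [5], by Escobar and Toikka [6] for dynamic games, and by Ball and Kattwinkel [7], who give finite-sample guarantees. Halpern, Psomas and Zhang [8] use rearrangement to show that a ranking mechanism is truthful. Our Lemma 1(b) is the classical Hardy–Littlewood inequality [9] with an error term, proved in the usual way through the Hoeffding–Fréchet bound.

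Later work on unknown distributions gives the planner additional instruments, such as payments [10] or audits [11], and so addresses different mechanisms.

In short, the inequalities we use are old. What we add is their application to the realized reports within each epoch, a shorter proof of the learning lemma, and the treatment of capacities.

## 3 Problem formulation

### The offline problem

Let $n,T\ge2$ and $0<\delta<1$. Let $F$ be any distribution on $[0,\bar x]$, and let $\boldsymbol X\sim F^{\otimes n}$. We identify distributions with their CDFs and write $\|\cdot\|$ for the supremum norm. The shares $p_j>0$ sum to one, the capacities $p_jT$ are integers, and $p(S)=\sum_{j\in S}p_j$.

**Definition 1 (Greedy policy).** A greedy policy $\pi$ has parameters $\theta_j=(\lambda_j,\mu_j)\in\mathbb R^2$. Given $\boldsymbol x$, it draws independent uniform variables $\xi_j\in[0,1]$ and selects the agent whose score $(x_j,\xi_j)+\theta_j$ is lexicographically largest. It is *fitted to* $G$ if $\mathbb P(\pi(\boldsymbol Z)=j)=p_j$ for all $j$ when $\boldsymbol Z\sim G^{\otimes n}$.

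Thus $\pi$ maximizes $x_j+\lambda_j$, and the second coordinate only breaks ties. In [1], $\lambda$ minimizes
$$\mathcal E(\lambda)=\mathbb E\max_j(Z_j+\lambda_j)-p\cdot\lambda .$$
The analysis there takes the resulting policy to be fitted, but does not specify how ties are broken. Appendix C.1 shows that every minimizer can be completed by a suitable $\mu$. If $F$ has no atoms and at most one agent lies, ties almost surely never occur in play, so this convention has no effect.

Write
$$q_S(\pi)=\mathbb P(\pi(\boldsymbol X)\in S),\qquad v_j(\pi)=\mathbb E\big[X_j\mathbf 1\{\pi(\boldsymbol X)=j\}\big].$$
The benchmark is a policy $\pi^*$ fitted to $F$, and $v_j^*=v_j(\pi^*)$. It maximizes expected welfare subject to the shares, because it maximizes $X_\pi+\lambda_\pi$ pointwise and the shares fix $\mathbb E\lambda_\pi$.

### The online problem: incentives and regret

The values $X_{j,t}$ are independent with law $F$. An agent's report in round $t$ lies in $[0,\bar x]$. It may depend on her current value, on all earlier rounds and on private randomness. Her utility $U_j$ is the sum of her true values for the items she receives.

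**Definition 2 (Approximate-BIC).** A mechanism is $(\alpha,\delta)$-approximately Bayesian incentive compatible if, for every agent $i$ and every strategy of hers, $\tilde U_i-U_i\le\alpha$ with probability at least $1-\delta$. Here $U_i$ is her utility when everyone is truthful, and $\tilde U_i$ is her utility, on the same values, when she alone deviates to that strategy.

**Definition 3 (Individual regret).** When everyone is truthful, $\mathrm{Regret}_i(T)=Tv_i^*-U_i$.

## 4 Algorithm and main results

Epoch $k\ge0$ consists of the rounds $2^k\le t<2^{k+1}$. For these rounds put $m(t)=2^k-1$. Let $\hat F_m$ be the empirical CDF of all reports from the first $m$ rounds. Agent $j$ is *full* once she holds $p_jT$ items. The detection threshold is
$$\Delta_t=64\sqrt{\log(256et/\gamma)/t}.$$
We take $\gamma=\delta/n$; the proof in [1] also rescales $\delta$ in its last step. Our proofs apply equally to $\gamma=\delta$ whenever $n\le10^{1000}$.

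**Algorithm 1 ([1]).** In each round $t=1,\dots,T$:

1. *Detect.* For each agent, compare the empirical CDF of her $t$ reports with that of the other agents' pooled reports. Stop if any of these distances is at least $\Delta_t/2$.
2. *Select.* Apply the greedy policy $\pi_t$ to the current reports, and call the selected agent $w_t$ the *winner*. The policy $\pi_1$ has zero parameters. Each later epoch uses a single policy, fitted to $\hat F_{m(t)}$.
3. *Allocate.* If **some agent** is full, give the item to a uniformly random agent who is not full. Otherwise give it to $w_t$.

We call step 3, as printed in [1], the *global rule*. The *local rule* replaces "some agent" by "the winner". Put
$$\rho=\begin{cases}1+p_{\max}/p_{\min}&\text{under the global rule,}\\ 1&\text{under the local rule.}\end{cases}$$
All constants hidden by $O(\cdot)$ are absolute.

**Theorem 1 (Approximate-BIC).** *Under either rule, Algorithm 1 is $\big(O(\rho\bar x\sqrt{nT\log(nT/\delta)}),\delta\big)$-approximately BIC.*

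**Theorem 2 (Individual regret).** *Under either rule, if everyone is truthful, then with probability at least $1-\delta$ every agent $i$ has*
$$\mathrm{Regret}_i(T)\le3(2+\rho)\,\bar x\sqrt{nT\log\frac{8\log_2T}{\delta}}.$$

In [1], Theorem 1 is stated without $\rho$, and the regret bound is
$$\frac{4\sqrt2}{\sqrt2-1}\,\bar x\sqrt{nT\log\frac{4n\log_2T+nT}{\delta}},\qquad\text{where }\ \frac{4\sqrt2}{\sqrt2-1}>13.6 .$$
Under the local rule we obtain both statements for all shares, with regret constant $9$ and a smaller logarithm.

Under the global rule we obtain both rates, with constants depending only on $p_{\max}/p_{\min}$. The explicit regret bound follows when that ratio is at most $3/2$. It also follows for any fixed shares and $\delta$ once $T$ is large. Some dependence on the shares is unavoidable:

**Proposition 1.** *Under the global rule there are instances with $n=\bar x=3$, $\delta=1/T$ and $T\to\infty$ in which, with probability at least $1/3-o(1)$, an agent has regret at least $T/12-o(T)$ and gains at least $T/12-o(T)$ by lying in seven rounds.*

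The discrepancy arises in the proof of Theorem 2 in [1]. That proof deduces $p_i\tau+C\le p_iT$ from $\tau\le T-C$, whereas $\tau\le T-C/p_i$ is needed.

## 5 Proof ideas

**Proof ideas for Theorem 1.** We show that a liar cannot earn much more than $Tv_i^*$, and then invoke Theorem 2.

**Step 1.** Until the algorithm stops, the liar's empirical CDF is close to that of the others, by the definition of the test. Theirs is close to $F$ by the ordinary DKW inequality.

**Step 2.** Within an epoch, her chance of winning is a fixed nondecreasing function of her report. Rearrangement then bounds her gain over the whole epoch at once.

**Step 3.** Her reports have weight $1/n$ in the planner's estimate. This cancels the factor $n$ in the sensitivity of the learned policy.

**Proof ideas for Theorem 2.** The event that the winner lies in a given set is monotone in each value, so its probability is stable under small changes of the CDF. This controls the utilities and the numbers of wins. A counting argument then compares the items an agent wins with those she receives.

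## 6 Proof details

Rescale so that $\bar x=1$, and put
$$\ell=\log(8\log_2T/\delta),\qquad R=\sqrt{nT\ell}.$$
Let $\tau$ be the number of items allocated. If the algorithm stops early, we continue step 2 with truthful reports and allocate nothing, so that $w_t$ is defined for all $t\le T$.

Let $F_{j,t}$ be the empirical CDF of agent $j$'s first $t$ *true* values, and let $H_t=\frac1n\sum_jF_{j,t}$. We use two routine concentration facts, checked in Appendix A. First, with probability at least $1-\delta/2$, both of the following hold:
$$\|F_{j,t}-F\|<\Delta_t/4\quad\text{for all }j,t,\tag{1}$$
$$1+\sum_{t=2}^Tn\|H_{m(t)}-F\|\le2R.\tag{2}$$
The second fact is:

**(M)** Given at most $2^n+n$ adapted $[0,1]$-valued sequences of length $T$, with probability at least $1-\delta/4$ none of their partial sums exceeds the corresponding sum of conditional means by more than $R$.

The following lemma drives both proofs.

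**Lemma 1.** *Let $X\sim F$. Let $Y,Z\in[0,1]$ be arbitrarily dependent random variables whose CDFs are within $d$ of $F$, and let $a:[0,1]\to[0,1]$.*

*(a) If $a$ is monotone, then $|\mathbb Ea(Y)-\mathbb Ea(X)|\le d$.*

*(b) If $a$ is nondecreasing, then $\mathbb E[Za(Y)]\le\mathbb E[Xa(X)]+d$.*

### 6.1 Individual regret bound (Theorem 2)

We first bound the effect of fitting the policy to the wrong distribution.

**Lemma 2.** *Let $\pi$ be fitted to $G$, and let $\varepsilon=n\|G-F\|$. Then $q_S(\pi)\le p(S)+\varepsilon$ for every set $S$ of agents, and $|v_i(\pi)-v_i^*|\le\varepsilon$ for every $i$.*

Put $\varepsilon_1=1$, and $\varepsilon_t=n\|\hat F_{m(t)}-F\|$ for $t\ge2$. The conclusions of Lemma 2 then hold for each $\pi_t$ with error $\varepsilon_t$.

Next we account for capacities. Define
$$N_S(s)=\sum_{t\le s}\mathbf 1\{w_t\in S\},\qquad V_i=\sum_{t\le\tau}X_{i,t}\mathbf 1\{w_t=i\}.$$

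**Lemma 3.** *In any run, truthful or not, suppose that $N_S(s)\le p(S)s+B$ for all $S$ and all $0\le s\le\tau$. Then agent $i$'s utility is at most $V_i+\rho B$. If $\tau=T$, it is at least $V_i-(1+\rho)B$.*

**Proof of Theorem 2.** Assume (1) and (2). By (1), every distance computed by the detector is less than $\Delta_t/2$, so $\tau=T$. Since $\hat F_m=H_m$, (2) gives $\sum_t\varepsilon_t\le2R$.

Apply (M) to the sequences $\mathbf 1\{w_t\in S\}$ and $1-X_{i,t}\mathbf 1\{w_t=i\}$. Given the past, their means are $q_S(\pi_t)$ and $1-v_i(\pi_t)$. Lemma 2 yields
$$N_S(s)\le p(S)s+3R,\qquad V_i\ge Tv_i^*-3R\qquad\text{for all }S,s,i.$$
Lemma 3 with $B=3R$ gives $U_i\ge Tv_i^*-3(2+\rho)R$. The total failure probability is at most $3\delta/4$. ∎

### 6.2 Approximate Bayesian incentive compatibility (Theorem 1)

Let agent $i$ report $Y_1,Y_2,\dots$ while the others are truthful. Let $G_t$ be the empirical CDF of her first $t$ reports. Put $\Lambda=\log(256eT/\gamma)$ and $D=\sqrt{T\Lambda}$, so that $\Delta_t\le64\sqrt{\Lambda/t}$.

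Assume (1) and (2). In each round $t\le\tau$ the test was passed, and the others' pooled CDF is within $\Delta_t/4$ of $F$. Hence
$$\|G_t-F\|\le3\Delta_t/4\qquad(t\le\tau).\tag{3}$$
The next two estimates are deterministic consequences of (1)–(3).

#### 6.2.1 Short term incentive

Holding $\pi_t$ fixed, let
$$a_{t,S}(y)=\mathbb P\big(\pi_t(y,\boldsymbol X_{-i})\in S\big).$$
Raising $y$ can change the winner only to $i$. So $a_{t,S}$ is nondecreasing if $i\in S$, and nonincreasing otherwise. It is the same function throughout an epoch.

Fix $s\le\tau$ and an epoch $k$ with $2^k\le s$. Let $I$ be the set of its rounds up to $s$. A count over $I$ is the difference of two counts over initial segments. By (3) and (1), the empirical CDFs of $(Y_t)_{t\in I}$ and $(X_{i,t})_{t\in I}$ are therefore within
$$d=96\sqrt{2^{k+1}\Lambda}\,/\,|I|$$
of $F$. Apply Lemma 1 to $(Y,Z)=(Y_t,X_{i,t})$, with the realized lists fixed and $t$ uniform in $I$. Multiplying by $|I|$ and summing the geometric series over epochs gives
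$$
\begin{aligned}
\sum_{t\le s}a_{t,S}(Y_t)&\le\sum_{t\le s}q_S(\pi_t)+O(D),\\
\sum_{t\le s}X_{i,t}\,a_{t,\{i\}}(Y_t)&\le\sum_{t\le s}v_i(\pi_t)+O(D).
\end{aligned}\tag{4}
$$

#### 6.2.2 Long term incentive

We have $\hat F_m-H_m=(G_m-F_{i,m})/n$. For $2\le t\le\tau$, (1) and (3) thus give $\varepsilon_t\le n\|H_{m(t)}-F\|+\Delta_{m(t)}$. Since $m(t)\ge(t-1)/2$, (2) implies
$$\sum_{t\le\tau}\varepsilon_t\le2R+O(D).\tag{5}$$

**Proof of Theorem 1.** Condition on the past *and on the current pair* $(X_{i,t},Y_t)$. The others' current values and the tie-breaking variables are independent of this information. So $\mathbf 1\{w_t\in S\}$ and $X_{i,t}\mathbf 1\{w_t=i\}$ have conditional means $a_{t,S}(Y_t)$ and $X_{i,t}a_{t,\{i\}}(Y_t)$.

Apply (M) with this filtration, and intersect its event with (1) and (2). By (4), Lemma 2 and (5),
$$N_S(s)\le p(S)s+B\quad(s\le\tau),\qquad V_i\le Tv_i^*+B,\qquad\text{where }B=3R+O(D).$$
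Lemma 3 gives $\tilde U_i\le Tv_i^*+(1+\rho)B$. Subtracting the lower bound on $U_i$ from Theorem 2,
$$\tilde U_i-U_i\le(1+\rho)B+3(2+\rho)R=O\big(\rho\sqrt{nT\log(nT/\delta)}\big).$$
We used (1) and (2), which are common to both runs, and one application of (M) in each run. The total failure probability is at most $\delta$. ∎

## 7 Limitations and future directions

Proposition 1 shows that the bounds for the global rule must depend on the shares. We do not know whether linear dependence on $p_{\max}/p_{\min}$ is the right order, and we make no claim that the factor $\sqrt n$ is optimal. As in [1], values are independent and identically distributed, and only one agent deviates. Identical distributions are needed for (3), and independence is needed for the conditional means in the last proof.

## Appendix A. Concentration results

The DKW inequality [12] says that the empirical CDF of $m$ independent samples from $F$ is at distance at least $u$ from $F$ with probability at most $2e^{-2mu^2}$. So (1) fails with probability at most
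$$2n\sum_{t\ge1}\Big(\frac{\gamma}{256et}\Big)^{512}\le4n\gamma\cdot256^{-512}\le\delta/4,$$
for either choice of $\gamma$.

For $2\le t\le T$, the number $m(t)$ takes at most $\log_2T$ values. Except with probability $2e^{-\ell}\log_2T=\delta/4$, each satisfies $\|H_m-F\|\le\sqrt{\ell/(2nm)}$. Since $2m(t)\ge t-1$, the left side of (2) is then at most
$$1+\sum_{t=2}^T\sqrt{\frac{n\ell}{t-1}}\le1+\sqrt{n\ell}\,(2\sqrt T-1)\le2R.$$

The maximal Azuma–Hoeffding inequality (see [13]) says that a $[0,1]$-valued sequence $(Z_t)$ adapted to $(\mathcal F_t)$ satisfies
$$\mathbb P\Big(\max_{s\le T}\sum_{t\le s}\big(Z_t-\mathbb E[Z_t\mid\mathcal F_{t-1}]\big)\ge u\Big)\le e^{-2u^2/T}.$$
Taking $u=R$ gives (M), because $(2^n+n)e^{-2n\ell}\le2^{n+1}(\delta/8)^{2n}\le\delta/4$.

## Appendix B. Proofs of the lemmas

### B.1 Proof of Lemma 1

The probability that $Y$ or $Z$ lies in a given half-line, open or closed, is within $d$ of the same probability for $X$. Each set $\{a>r\}$ is a half-line intersected with $[0,1]$. Integrating $\mathbb P(a(Y)>r)$ over $r\in[0,1]$ proves (a).

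If $a$ is nondecreasing, the events $\{X>u\}$ and $\{a(X)>r\}$ are nested. Hence
$$\mathbb P(Z>u,\,a(Y)>r)\le\min\{\mathbb P(X>u),\mathbb P(a(X)>r)\}+d=\mathbb P(X>u,\,a(X)>r)+d.$$
Integrating over $(u,r)\in[0,1]^2$ proves (b). ∎

### B.2 Proof of Lemma 2

Raising $x_j$ can change the winner only to $j$. So, for fixed $\xi$, the indicator $\mathbf 1\{\pi(\boldsymbol x)\in S\}$ is monotone in each coordinate. Its mean under $G^{\otimes n}$ is $p(S)$. Replacing $G$ by $F$ one coordinate at a time and using Lemma 1(a) gives $q_S(\pi)\le p(S)+\varepsilon$.

Let $\theta,\theta^*$ be the parameters of $\pi,\pi^*$. Number the agents so that $\theta_j-\theta_j^*$ is lexicographically nonincreasing in $j$, and run both policies on the same $\boldsymbol X$ and $\xi$. The winner under $\pi^*$ still beats every later agent under $\pi$, so $\pi\le\pi^*$ almost surely. For $0\le j\le n$, the first part therefore gives
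$$\mathbb P(\pi\le j<\pi^*)=\mathbb P(\pi\le j)-\mathbb P(\pi^*\le j)\le\varepsilon.$$
With $j=i$ this bounds $\mathbb P(\pi=i,\pi^*\ne i)$. With $j=i-1$ it bounds $\mathbb P(\pi\ne i,\pi^*=i)$. Since $0\le X_i\le1$, we get $|v_i(\pi)-v_i^*|\le\varepsilon$. ∎

### B.3 Proof of Lemma 3

Let $g$ be the number of items that $i$ receives without winning them. We claim that $g\le\rho B$, and may assume $g>0$.

*Global rule.* Let $j$ be the first agent to become full, at the end of round $\sigma$. Through that round every item goes to its winner. Thus $p_jT=N_{\{j\}}(\sigma)\le p_j\sigma+B$, so $T-\sigma\le B/p_{\min}$. The hypothesis for the complement of $\{i\}$ gives $N_{\{i\}}(\sigma)\ge p_i\sigma-B$. So $i$ has room for at most $p_i(T-\sigma)+B\le\rho B$ more items.

*Local rule.* Let $s$ be the last round in which $i$ receives an item without winning. Let $S$ be the set of agents full at its start, so $i\notin S$. Through round $s$, agents outside $S$ keep everything they win. Hence the $p(S)T$ items held by $S$ and the $g$ items passed to $i$ were all won by members of $S$. This gives $p(S)T+g\le N_S(s)\le p(S)T+B$.

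The claim follows, and it gives the upper bound on utility. If $\tau=T$, agent $i$ ends with exactly $p_iT$ items. The number she wins but does not receive is then $N_{\{i\}}(T)+g-p_iT\le(1+\rho)B$, which gives the lower bound. ∎

## Appendix C. Auxiliary proofs

### C.1 Fitted policies exist

The function $\mathcal E$ is continuous, invariant under a common shift of the coordinates, and at least $p_{\min}(\max_j\lambda_j-\min_j\lambda_j)$. So it has a minimizer. Fix any minimizer $\lambda$, and let $A$ be the random set of agents maximizing $Z_j+\lambda_j$. The right derivative of $\mathcal E$ in direction $\mathbf 1_S$ is
$$c_S=\mathbb P(A\cap S\ne\emptyset)-p(S)\ge0.$$

Consider the continuous, shift-invariant function
$$\phi(\mu)=\mathbb E\max_{j\in A}(\xi_j+\mu_j)-p\cdot\mu.$$
If the coordinates in $S$ exceed all the others by at least $1+h$, with $h>0$, lowering them by $h$ changes $\phi$ by $-hc_S\le0$. So $\phi$ attains its global minimum in $[0,n]^n$. The maximizing $j$ is almost surely unique, so dominated convergence gives $\partial\phi/\partial\mu_j=\mathbb P(\pi(\boldsymbol Z)=j)-p_j$. These derivatives vanish at the minimum. ∎

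### C.2 Proof of Proposition 1

Let $T\ge7$ be odd, let $\bar x=3$, and let $F$ be uniform on $[0,1]$. Take
$$p_1=p_2=\frac{T-1}{2T},\qquad p_3=\frac1T.$$

*The benchmark.* The events $\{\pi^*=1\}$ and $\{X_1-X_2>\lambda_2^*-\lambda_1^*\}$ differ with probability at most $1/T$. The second therefore has probability $1/2+O(1/T)$, and it is nested with $\{X_1>X_2\}$. Hence
$$v_1^*=\mathbb E[X_1\mathbf 1\{X_1>X_2\}]+O(1/T)=1/3+O(1/T).$$

*The truthful run.* With probability $1/3$, agent 3 wins the first item and is full. All later recipients are then chosen without regard to values. Agent 1 gets at most $T/2$ items, and stopping can only lower her utility. By Chebyshev's inequality, $U_1\le T/4+o(T)$ with probability at least $1/3-o(1)$. This proves the regret claim.

*The deviation.* Let agent 1 report $3$ in the first seven rounds and the truth afterwards. We claim that agent 3 never wins. This is clear in round 1. Later, $\hat F_m$ puts mass
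$$q=\frac{\min(m,7)}{3m}\in\Big[\frac7{3T},\frac13\Big]$$
at $3$ and the rest on $[0,1]$. If agent 3 could win with a report of at most $1$, then $\lambda_3+1\ge\max(\lambda_1,\lambda_2)$. Under $\hat F_m^{\otimes3}$ she would then win whenever $Z_3=3$ and $Z_1,Z_2\le1$. That event has probability $q(1-q)^2\ge28/(27T)>p_3$, which is impossible for a fitted policy.

The DKW calculation in Appendix A also gives (1) with $\Delta_t/8$ in place of $\Delta_t/4$, with probability $1-o(1)$. Every distance computed by the detector is then less than $\Delta_t/4+7/t<\Delta_t/2$, so the algorithm does not stop.

The lies change $\varepsilon_t$ by at most $7/m(t)$, and all reports from round 8 on are truthful. As in the proof of Theorem 2, (2), (M) and Lemma 2 give, with probability $1-o(1)$,
$$N_S(s)\le p(S)s+o(T)\quad\text{for all }S,s,\qquad V_1\ge T/3-o(T).$$
The first agent to become full is agent 1 or 2, whose shares tend to $1/2$. So this happens at time $T-o(T)$, and $\tilde U_1\ge V_1-o(T)\ge T/3-o(T)$. Comparing with the truthful run completes the proof. ∎
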